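# Sphere-packing for message-passing decoders: the exact neighborhood exponent above a critical rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message-passing decoder with a limited number of iterations estimates each bit from at most $n$ channel outputs. Grover, Woyach and Sahai bounded how fast the bit-error probability can fall with $n$, and derived limits on decoding power from those bounds. This paper improves their exponents at fixed rate, for any blocklength and arbitrarily overlapping neighborhoods.

First, on the Gaussian channel with rate $R$ nats and average signal-to-noise ratio $P$, the exponent is at most $\max_{u\ge1}E_{sp}(uR,uP)$, where $E_{sp}$ is Shannon's sphere-packing exponent. This is strictly below the earlier bound at every rate below capacity. It is exact whenever the maximizing point is at or above the critical rate, and it can exceed the exponent of length-$n$ block codes.

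Second, the sphere-packing bound holds on every discrete memoryless channel, which determines the exponent between the critical rate and capacity.

Third, on the binary symmetric channel, we strictly improve the earlier exponent at every rate below the critical rate. The gain tends to a factor of two as the rate tends to zero, and this factor is best possible.

## I. Introduction

On a short link, decoding can cost as much power as transmission. A theory of total power therefore needs limits on decoding that hold for every code. Grover, Woyach and Sahai [1], building on [2], obtained such limits from one feature of parallel decoders: after a few iterations, the estimate of a bit depends only on a small *neighborhood* of channel outputs. Their two theorems bound the bit-error probability from below in terms of the neighborhood size $n$, for the binary symmetric channel (BSC) and the additive white Gaussian noise (AWGN) channel. Their bounds on iterations and power follow from these. Later work studied matching constructions and other power models (see [3]), but we know of no improvement to the exponents.

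The method of [1], [2] replaces the channel by a single test channel whose capacity is below the rate. Many bits must then be wrong, and the true channel imitates the test channel on a neighborhood with probability exponentially small in $n$.

For block codes, one does better by adapting the test channel to the composition or energy of the codeword. Here each neighborhood has its own composition, and the neighborhoods overlap. This obstacle is noted in [1] for the AWGN channel. On a discrete memoryless channel (DMC), it leaves one with Haroutunian's exponent, which can exceed the sphere-packing exponent.

Similar obstacles have been overcome for fixed-delay codes by Palaiyanur and Sahai [4], and for feedback codes by Augustin and Nakiboğlu [5]. Both arguments cut time into consecutive blocks. The neighborhoods of a decoder have no such order.

We instead give each channel use its own test channel, depending on the message. The choices come from maximizing one potential function, whose optimality conditions control all neighborhoods at once. As in Augustin's method, we pay for the dependence on the message by describing the choices to the receiver. A short description is obtained by sampling, in the manner of Maurey [6].

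Section II sets up the problem. Sections III-A and III-B give the results for the AWGN channel and for DMCs. On the AWGN channel, part of the obstacle turns out to be real: it can pay to concentrate energy in a fraction of the channel uses. Processing costs were already known to favor bursts or higher rates [7], [8]. Here we identify the optimal duty cycle for the exponent, in the range where our bound is exact.

Section III-C treats the BSC at low rates by a different argument. It uses the Elias radius and the pinning lemma of Montanari [9] and of Raghavendra and Tan [10]. For block codes, Somekh-Baruch [11] also uses an auxiliary receiver, and stronger BSC bounds are known from linear programming [12], [13]. Those results concern block errors and do not apply to overlapping neighborhoods. Section III-D returns to iterations and power. Proofs are in the appendices.

## II. Models, definitions and problem formulation

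### A. Codes with bounded neighborhoods

Logarithms are natural, rates are in nats, and $h$ is the binary entropy function. The channel $W$ is either a DMC or the real AWGN channel with unit noise variance.

**Definition 1.** An *$(n,R)$ code* maps $k$ independent uniform bits $B=(B_1,\dots,B_k)$ to channel inputs $X_1,\dots,X_m$, where $k\ln2\ge mR$. Bit $i$ is estimated by a function $f_i(Y_{N_i})$ of the outputs in a fixed set $N_i$ with $|N_i|\le n$. On the AWGN channel we require $\mathbb E\sum_jX_j^2\le mP$.

Let $\langle P_{e,i}\rangle$ be the error probability of bit $i$, and $\langle P_e\rangle$ its average over $i$. Let $P_e^*(n)$ be the infimum of $\langle P_e\rangle$ over all $(n,R)$ codes, with $k$ and $m$ unrestricted. Write $\overline E$ and $\underline E$ for the upper and lower limits of $-\frac1n\ln P_e^*(n)$.

In converse proofs we assume $|N_i|=n$. This loses nothing: place $n$ copies of the code side by side, so that $m\ge n$, and enlarge the neighborhoods.

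### B. Results on block codes

Say that block codes *attain* $E$ at rate $R$ if, whenever $R_n\to R$, there are length-$n$ codes of rate at least $R_n$ with block-error probability at most $e^{-nE+o(n)}$. We use three classical facts.

1. For a DMC, let
$$E_{sp}(R)=\max_{P_X}\ \min_{V:\,I(P_X,V)\le R}D(V\|W|P_X).$$
Between the critical rate $R_{crit}$ and capacity $C$, this function is continuous and is attained [14], [15].

2. For the AWGN channel, let $C(P)=\frac12\ln(1+P)$. For $0<R<C(P)$, define $s>1$ and $E_{sp}$ by
$$\frac{(s-1)^2}{s}=P(1-e^{-2R}),\qquad E_{sp}(R,P)=R+\tfrac12(P+1-s-\ln s).\tag{1}$$
Put $E_{sp}=0$ for $R\ge C(P)$. Codes with energy at most $nP$ per codeword attain $E_{sp}(R,P)$ when
$$R\ge R_{crit}(P)=\tfrac12\ln\Big(\tfrac12+\tfrac P4+\tfrac12\sqrt{1+P^2/4}\Big).$$
This is Shannon's result [16], with $\sqrt s$ equal to his parameter $G$.

3. For the BSC with crossover probability $p$, the expurgated exponent is attained, and it tends to $\frac12D(\frac12\|p)$ as $R\to0$ [14].

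## III. Lower bounds on the error probability

### A. The AWGN channel

Theorem 2 of [1] uses a test channel with increased noise variance. It gives
$$\overline E\le E_G(R,P):=\tfrac12(v_0-1-\ln v_0),\qquad v_0=\frac{P}{e^{2R}-1}.$$

To see what the right answer should be, let the transmitter use only a fraction $1/u$ of the channel uses, at rate $uR$ and power $uP$. The decoder need not read the silent symbols. This suggests the exponent
$$E^*(R,P)=\max_{u\ge1}E_{sp}(uR,uP).$$

**Theorem 1.** *Consider the AWGN channel with $0<R<C(P)$.*

*(a) The unique maximizer is $u^*=\max\{1,z^*/(2R)\}$, where $z^*\in(0,1)$ solves*
$$\psi(z):=\frac{z}{(1-z)(1-e^{-z})}=\frac P{2R}.$$
*Moreover, $E^*(R,P)<E_G(R,P)$.*

*(b) There is a constant $K=K(R,P)$ such that, for all large $n$,*
$$P_e^*(n)\ge\exp\big(-nE^*(R,P)-K\sqrt{n\ln n}\big).$$

*(c) If $u^*R\ge R_{crit}(u^*P)$, then $\underline E=\overline E=E^*(R,P)$. This condition holds whenever $P\le6R$. For every $P$, it also holds on an interval of rates just below $C(P)$, and there $u^*=1$.*

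When the condition in (c) holds and $u^*>1$, the exponent is strictly larger than $E_{sp}(R,P)$. Shannon's bound is therefore false in general if the blocklength is replaced by the neighborhood size.

### B. Discrete memoryless channels

Without an input cost, no such correction is needed.

**Theorem 2.** *For every DMC and every $R>0$,*
$$\overline E\le\lim_{r\uparrow R}E_{sp}(r).$$
*In particular, $\underline E=\overline E=E_{sp}(R)$ for $R_{crit}<R<C$.*

No symmetry or positivity of the channel is assumed.

### C. The BSC below the critical rate

Let $0<p<\frac12$, and let $g\in(p,\frac12)$ solve $\ln2-h(g)=R$. Theorem 1 of [1] gives $\overline E\le D(g\|p)$, which is exact for $R\ge R_{crit}$.

At lower rates that argument asks for too much noise. If the test channel confuses two codewords, errors in positions where they agree do not help to confuse them. We remove the excess errors in those positions.

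**Theorem 3.** *Consider the BSC with $0<R<R_{crit}$. Put $\omega=2g(1-g)$ and $\hat g=g^2/(1-\omega)$. Then $\hat g>p$, and*
$$\overline E\le D(g\|p)-(1-\omega)D(\hat g\|p).\tag{2}$$
*As $R\to0$, both $\underline E$ and $\overline E$ tend to $\frac12D(\frac12\|p)$.*

Thus the BSC exponent of [1] is exact if and only if $R\ge R_{crit}$. The right side of (2) has the union-bound form of [12], with the Elias distance $\omega$ in place of the linear-programming distance.

### D. Iterations, power and numerical evaluation

In the decoder model of [1], each processing element has at most $\zeta\ge3$ neighbors. After $l$ iterations, $(\zeta-1)^l\ge(\zeta-2)n/\zeta$. At fixed $R$ and $P$, Theorem 1 therefore gives
$$l\ge\log_{\zeta-1}\left(\frac{\zeta-2}{\zeta}\cdot\frac{\ln(1/\langle P_e\rangle)}{E^*(R,P)}\right)-o(1)\qquad\text{as }\langle P_e\rangle\to0.$$
Decoding power is proportional to $l$ in that model. Its doubly logarithmic order is unchanged, while the bound on $l$ rises by $\log_{\zeta-1}(E_G/E^*)$.

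Both examples below satisfy $P\le6R$, so $E^*$ is the exact exponent.

| $P$ | $R$ | Bound $E_G$ of [1] | Exact exponent $E^*$ | Block exponent $E_{sp}$ | $u^*$ |
|---|---|---|---|---|---|
| 1 | 0.3 | 0.0102 | 0.0031 | 0.0031 | 1 |
| 0.1 | 0.025 | 0.141 | 0.0149 | 0.0039 | 7.9 |

In the second row, neighborhoods must be about nine times larger than [1] requires.

## IV. Discussions and conclusions

Above the critical rate, overlapping neighborhoods give no better exponent than disjoint blocks, provided that on the AWGN channel the blocks may be sent in bursts. Below the critical rate we have not determined the exponent, apart from the zero-rate limit on the BSC. In particular, we do not know whether the linear-programming bounds of [12], [13] extend to neighborhoods.

The matching constructions are block codes with unrestricted decoders. They establish tightness in the neighborhood size. We make no claim of tightness for the number of iterations or for power.

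## Appendix I. A test channel for all neighborhoods

As in [2], we start from Fano's inequality.

**Lemma 1.** *If $I(B;O)\le(1-\delta)k\ln2$, then any estimates of the bits from $O$ have average error probability at least $\delta^2/4$.*

*Proof.* Let $e$ be the average error probability. Subadditivity of entropy, Fano's inequality and concavity give $\delta\ln2\le H(B|O)/k\le h(e)$. Now use $h(e)\le2\sqrt e\,\ln2$. ∎

Let $c(x)=x^2$ for the AWGN channel. For a DMC, set $c=0$ and $P=0$.

Consider channels $V_w$ and output distributions $q_w$, indexed by $w\ge0$, such that $d(w,x)=D(V_w(\cdot|x)\|W(\cdot|x))$ is finite and continuous in $w$. Call the family *admissible* with parameters $E,K>0$ and $r,\mu\ge0$ if the following hold for all $w$ and $x$.

- **(A1)** $D(V_w(\cdot|x)\|q_w)+w\,d(w,x)\le r+\mu c(x)+wE$.
- **(A2)** $w\,d(w,x)\le K(1+c(x))$.
- **(A3)** If a random variable $w'\ge0$ has mean $w$ and variance $w/t$, then
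$$\mathbb E\,D(V_w(\cdot|x)\|q_{w'})\le D(V_w(\cdot|x)\|q_w)+K(1+c(x))/t.$$
- **(A4)** If $n\ge2$, $\sum_{j=1}^nd(w_j,x_j)\le nE$, and $Y_j\sim V_{w_j}(\cdot|x_j)$ independently, then
$$\Pr\Big\{\sum_{j=1}^n\ln\frac{V_{w_j}(Y_j|x_j)}{W(Y_j|x_j)}>nE+K\sqrt{n\ln n}\Big\}\le\frac2{n^2}.$$

**Lemma 2.** *Take an admissible family. Put $\epsilon_n=\sqrt{(\ln n)/n}$ and $K_1=K(1+P)(1+1/E)$. If $n$ exceeds an absolute constant and*
$$r+\mu P\le R-(K_1+R)\epsilon_n,$$
*then every $(n,R)$ code satisfies*
$$\langle P_e\rangle\ge\frac1{32n}\exp\big(-nE-K\sqrt{n\ln n}\big).$$

*Proof.* **Step 1: choosing the weights.** Fix a message with codeword $x$. For $\lambda\in[0,\infty)^k$, define
$$w_j=\sum_{i:\,j\in N_i}\lambda_i,\qquad\Phi(\lambda)=\sum_{j=1}^m\int_0^{w_j}\big(d(w,x_j)-E\big)\,dw.$$
By (A2), each integral is bounded above and tends to $-\infty$ as $w_j\to\infty$. Since $\max_jw_j\ge\max_i\lambda_i$, the function $\Phi$ attains its maximum. Fix a maximizer. The first-order conditions are
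$$\sum_{j\in N_i}d(w_j,x_j)\le nE\quad\text{for every }i,\tag{3}$$
with equality whenever $\lambda_i>0$.

Multiplying by $\lambda_i$ and summing gives $\sum_jw_j\,d(w_j,x_j)=E\sum_jw_j$. Hence (A1) and (A2) yield
$$\sum_jD(V_{w_j}(\cdot|x_j)\|q_{w_j})\le mr+\mu\sum_jc(x_j),\tag{4}$$
$$n\sum_i\lambda_i=\sum_jw_j\le\frac KE\sum_j(1+c(x_j)).\tag{5}$$

**Step 2: the test channel carries too little information.** Define a law $Q$ as follows. Given the message, use its weights to draw $Y_j\sim V_{w_j}(\cdot|x_j)$ and $U_i\sim\mathrm{Poisson}(t\lambda_i)$, all independently, with $t=1/\epsilon_n$.

Given the message, $w'_j=t^{-1}\sum_{i:\,j\in N_i}U_i$ has mean $w_j$ and variance $w_j/t$. The distribution $\prod_jq_{w'_j}$ depends only on $U$. So (A3) and (4) give
$$I(B;Y|U)\le\mathbb E\sum_jD(V_{w_j}(\cdot|X_j)\|q_{w'_j})\le m(r+\mu P)+mK(1+P)\epsilon_n.$$

Bound $H(U_i)$ by its cross-entropy with the geometric distribution $(1-1/n)n^{-a}$, $a=0,1,\dots$. By (5),
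$$H(U)\le\frac k{n-1}+(\ln n)\,\mathbb E\sum_iU_i\le\frac k{n-1}+\frac{mK(1+P)}E\,\epsilon_n.$$
Therefore, for large $n$,
$$I(B;Y)\le H(U)+I(B;Y|U)\le\frac k{n-1}+mR(1-\epsilon_n)\le\Big(1-\frac{\epsilon_n}2\Big)k\ln2.$$
By Lemma 1, the average bit-error probability under $Q$ is at least $(\ln n)/(16n)$.

**Step 3: changing measure.** Fix a message and a bit $i$. The error event depends only on $Y_{N_i}$, and (3) allows us to apply (A4) on $N_i$. Discard the event in (A4) and average over messages:
$$\langle P_{e,i}\rangle\ge e^{-nE-K\sqrt{n\ln n}}\big(Q\{f_i(Y_{N_i})\ne B_i\}-2n^{-2}\big).$$
Averaging over $i$ proves the lemma. ∎

The next lemma is used to check (A3).

**Lemma 3.** *Let $f\in C^2[0,\infty)$, with $|f|$, $(1+w)|f'|$ and $(1+w)|f''|$ at most $M$. If $w'\ge0$ has mean $w$ and variance $w/t$, then $|\mathbb Ef(w')-f(w)|\le24M/t$.*

*Proof.* It suffices to show that
$$|f(w')-f(w)-f'(w)(w'-w)|\le24M\,\frac{(w'-w)^2}{1+w}.$$
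If $w\le1$ or $w'\ge w/2$, this follows from Taylor's theorem. Otherwise the left side is at most $3M$, and $(w'-w)^2/(1+w)\ge\frac18$. ∎

## Appendix II. Proof of Theorem 1

### Part (a)

For $R<C(P)$, take $s$ from (1) and put
$$\rho=\frac{s-e^{2R}}{e^{2R}-1},\qquad S=s+\rho,\qquad r=R-\frac{s-1}{2s}.$$
By (1), the condition $R<C(P)$ is equivalent to $\rho>0$. Substitution gives
$$e^{2R}=\frac S{1+\rho},\qquad P=\frac{(s-1)S}s,\qquad r=R-\frac P{2S},\tag{6}$$
$$E_{sp}=R+\frac\rho2\Big(1-\frac1s\Big)-\frac12\ln s.\tag{7}$$

Differentiating (1) gives $\partial_RE_{sp}=-\rho$ and $\partial_PE_{sp}=\rho/(2S)$. On the interval where $uR<C(uP)$, it follows that
$$\frac d{du}E_{sp}(uR,uP)=-\frac{\rho r}u,$$
with $\rho$ and $r$ evaluated at $(uR,uP)$.

Put $z=2uR$. If $z\ge1$, then $r>0$. If $z<1$, then $r$ has the sign of $1/(1-z)-s$, which by (1) is the sign of $\psi(z)-P/(2R)$. The function $\psi$ increases from $1$ to $\infty$ with positive derivative, and $P/(2R)>1$. So $r$ has the sign of $z-z^*$. At $z=z^*$ we have $s=1/(1-z)>e^z$, so this point lies below capacity. This proves the formula for $u^*$.

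Next, (6) gives $v_0=(1+\rho)(1+\rho/s)$, and hence
$$E_G-E_{sp}=\frac{\rho^2}{2s}+\frac\rho s-\ln\Big(1+\frac\rho s\Big)>0.$$
Along the ray $(uR,uP)$, the variance $v_0$ decreases and remains above $1$ up to capacity. Thus $E^*(R,P)<E_G(u^*R,u^*P)\le E_G(R,P)$.

### Part (b)

Evaluate $s,\rho,S,r$ at $(u^*R,u^*P)$. Set $E=E^*(R,P)$ and $\mu=1/(2S)$. Then
$$r\ge0,\qquad r+\mu P=R.\tag{8}$$
For $u^*=1$, this follows from (6) and the sign of $r$ found above. For $u^*>1$, we have $r=0$, and (6) gives $u^*R=u^*P/(2S)$.

For a variance $\sigma=\sigma(w)\ge1$ to be chosen, take
$$q_w=\mathcal N(0,\sigma),\qquad V_w(\cdot|x)=\mathcal N(ax,v),\qquad a=\frac{w\sigma}{1+w\sigma},\quad v=\frac{\sigma(1+w)}{1+w\sigma}.$$
The formula for Gaussian divergences gives
$$d(w,x)=\tfrac12\big(v-1-\ln v+(1-a)^2x^2\big),$$
$$D(V_w(\cdot|x)\|q_w)+w\,d(w,x)=\frac{wx^2}{2(1+w\sigma)}+G(w,\sigma),$$
where $G(w,\sigma)=\frac12(\ln\sigma-(1+w)\ln v)$.

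**Condition (A1).** If $\sigma\ge S-1/w$, the coefficient of $x^2$ is at most $\mu$. It remains to ensure $G\le r+wE$.

First try $\sigma=\max\{1,S-1/w\}$, which has a corner at $w_0=1/(S-1)$. For $w\le w_0$ we have $G=0$. For $w>w_0$, put $\tau=1/w\in(0,S-1)$. Then $\tau G=\phi(\tau)$, where
$$\phi(\tau)=\tfrac12\Big[(1+\tau)\ln\frac S{1+\tau}-\ln(S-\tau)\Big],\qquad
\phi'(\tau)=\tfrac12\Big[\ln\frac S{1+\tau}-1+\frac1{S-\tau}\Big].$$
The function $\phi'$ is convex, with $\phi'(\rho)=r\ge0$ and $\phi'(S-1)=0$. Therefore $\phi'\ge r$ on $[0,\rho]$ and $\phi'\le r$ on $[\rho,S-1]$. By (6) and (7),
$$\phi(\tau)-r\tau\le\phi(\rho)-r\rho=E.$$
This is the required inequality.

Now round the corner. Choose a smooth function $\chi$ with $0\le\chi(y)-\max\{1,y\}\le\eta$, and with $\chi(y)=\max\{1,y\}$ for $|y-1|\ge\eta$. Put $\sigma(w)=\chi(S-1/w)$ and $\sigma(0)=1$. At the corner there is slack, since $G(w_0,1)=0<w_0E$. By continuity, (A1) still holds for small $\eta$. Also $1\le v\le\sigma\le2S$.

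**Condition (A2).** We have $1-a\le1/(1+w)$ and $v-1\le2S/(1+w)$. Hence $w\,d(w,x)\le S+x^2/2$.

**Condition (A3).** Replacing $q_w$ by $q_{w'}$ changes the divergence by
$$\frac{a^2x^2+v}2\Big(\frac1{\sigma(w')}-\frac1{\sigma(w)}\Big)+\frac12\ln\frac{\sigma(w')}{\sigma(w)}.$$
Lemma 3 applies to $1/\sigma$ and $\ln\sigma$, because $\sigma$ is smooth and equals $S-1/w$ for large $w$.

**Condition (A4).** Write $Y=ax+\sqrt v\,Z$, with $Z$ standard normal. Then
$$\ln\frac{V_w(Y|x)}{W(Y|x)}=d(w,x)+\frac{v-1}2(Z^2-1)-\sqrt v\,(1-a)xZ.$$
If $\sum_jd(w_j,x_j)\le nE$, the sum of the last terms is Gaussian with variance at most $4SnE$. It exceeds $4\sqrt{SEn\ln n}$ with probability at most $n^{-2}$.

For the middle terms, use [17, Lemma 1]: for $b_j\ge0$ and $y>0$,
$$\Pr\Big\{\sum_jb_j(Z_j^2-1)>2\|b\|_2\sqrt y+2\|b\|_\infty y\Big\}\le e^{-y}.$$
Taking $b_j=(v_j-1)/2\le S$ and $y=2\ln n$ proves (A4).

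**Conclusion.** Carry out this construction for each rate $R'\in[R/2,R]$. The pair $(S,E)$ depends continuously on $R'$, so it stays in a compact subset of $(1,\infty)\times(0,\infty)$. Hence $\eta$, $K$ and an upper bound on $K_1$ can be chosen uniformly.

Take $R'=R-K_2\epsilon_n$, with $K_2$ a large constant. By (8), Lemma 2 applies to $(n,R)$ codes with $E=E^*(R',P)$. Finally, $u^*$ is locally Lipschitz in the rate, and $E_{sp}$ is smooth below capacity. So $E^*(R',P)\le E^*(R,P)+O(\epsilon_n)$, which proves (b).

### Part (c)

Let $m=\lceil u^*n\rceil$ and $k=\lceil mR/\ln2\rceil$. Send the $k$ bits in the first $n$ channel uses, with a block code of power $u^*P$, and stay silent afterwards. This is an $(n,R)$ code that meets the power constraint. The rate of the block code tends to $u^*R$, so Fact 2 gives $\underline E\ge E^*$ under the stated condition.

The inequality $R\ge R_{crit}(P)$ is equivalent to $P\le y-1/y$, where $y=2e^{2R}-1$. The function $y-1/y-3\ln\frac{1+y}2$ vanishes at $y=1$ and has derivative
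$$\frac{y(y-1)^2+1}{y^2(1+y)}>0.$$
Thus $y-1/y\ge6R$, and $P\le6R$ implies $R\ge R_{crit}(P)$. The hypothesis $P\le6R$ is unchanged when both variables are multiplied by $u^*$.

Lastly, as $R\uparrow C(P)$, we have $s\to1+P$ and $r\to\frac12\big(\ln(1+P)-\frac P{1+P}\big)>0$. Hence $u^*=1$ near capacity, where also $R>R_{crit}(P)$. ∎

## Appendix III. Proof of Theorem 2

Fix $r_0<R$ with $E_{sp}(r_0)<\infty$. If there is none, there is nothing to prove. Choose $\varepsilon>0$ with $r_0+3\varepsilon<R$, and put $E=E_{sp}(r_0)+\varepsilon$.

For a distribution $q$ of full support on the output alphabet $\mathcal Y$, define
$$F(w,x,q)=\min_{V\ll W(\cdot|x)}\big[D(V\|q)+wD(V\|W(\cdot|x))\big].$$
The minimizer is proportional to $W(y|x)^{w/(1+w)}q(y)^{1/(1+w)}$ on the support of $W(\cdot|x)$. The function $F$ is nondecreasing in $w$. It is convex in $q$, by joint convexity of divergence.

The minimax theorem gives
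$$\inf_q\max_xF(w,x,q)=\max_{P_X}\inf_q\sum_xP_X(x)F(w,x,q)\le r_0+wE.$$
For the inequality, use the channel $V$ that defines $E_{sp}(r_0)$ for $P_X$, and let $q$ approach its output distribution.

Put $\eta=\varepsilon/E$. For each integer $l\ge0$, choose a full-support $q^{(l)}$ with
$$\max_xF\big((l+1)\eta,x,q^{(l)}\big)\le r_0+(l+1)\eta E+\varepsilon.$$
For all large $l$, take $q^{(l)}$ uniform. This is allowed because then $F\le D(W(\cdot|x)\|q^{(l)})\le\ln|\mathcal Y|$.

On $[l\eta,(l+1)\eta]$, let $q_w$ pass smoothly from $q^{(l)}$ to $q^{(l+1)}$ through convex combinations, staying constant near both ends. Let $V_w(\cdot|x)$ be the minimizer for $q_w$. It is continuous in $w$. Convexity and monotonicity give
$$F(w,x,q_w)\le r_0+3\varepsilon+wE,$$
which is (A1) with $r=r_0+3\varepsilon$ and $\mu=0$.

Only finitely many distinct $q^{(l)}$ occur, so $q_w(y)\ge q_{\min}>0$. The other conditions follow.

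- (A2) holds because $w\,d(w,x)\le F\le\ln(1/q_{\min})$.
- (A3) follows from Lemma 3, applied to each function $w\mapsto\ln q_w(y)$.
- (A4) follows from Hoeffding's inequality, since $\ln(V_w/W)$ is uniformly bounded on the support of $W$.

Lemma 2 gives $\overline E\le E_{sp}(r_0)+\varepsilon$. Let $\varepsilon\downarrow0$ and $r_0\uparrow R$. The equality above the critical rate follows from Fact 1. ∎

## Appendix IV. Proof of Theorem 3

The critical rate corresponds to $g=\sqrt p/(\sqrt p+\sqrt{1-p})$. So $R<R_{crit}$ is equivalent to $\hat g>p$.

By continuity, it suffices to prove (2) with $g$ replaced by any slightly larger value. Fix such a $g<\frac12$, so that $\ln2-h(g)<R$, and define $\omega$ and $\hat g$ from it. Fix $0<\varepsilon<(1-\omega)p$. A large integer $T$ will be chosen below, and then $n\to\infty$. Write $W_g$ and $W_p$ for the product BSC laws, and $Q$ for the law of the auxiliary variables constructed below.

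**Step 1: many bits are uncertain.** Let $\tilde Y=X\oplus Z$, where $Z$ is i.i.d. Bernoulli$(g)$. Give the coordinates independent uniform labels $\theta_j\in[0,1]$, and let $\Pi=\{j:\theta_j\le2T/n\}$. For $O=(\tilde Y,\theta,X_\Pi)$,
$$I(B;O)\le m\big(\ln2-h(g)\big)+\frac{2Tm\ln2}n.$$
Let $e_i$ be the least error probability for estimating $B_i$ from $O$. By Lemma 1, there is an $\eta>0$, depending only on $R$ and $g$, such that $\frac1k\sum_ie_i\ge\eta$ for large $n$.

**Step 2: pinning.** Fix $i$, and from now on restrict $X$, $Z$ and $\tilde Y$ to $N_i$. List $N_i$ as $j_1,\dots,j_n$ in increasing order of the labels. Put
$$\Lambda_t=(j_1,\dots,j_t,X_{j_1},\dots,X_{j_t}),\qquad\mathcal F_t=(\tilde Y,\Lambda_t).$$
The chain rule gives
$$\sum_{t=0}^{T-1}I\big(X_{j_n};X_{j_{t+1}}\,\big|\,\tilde Y,\ j_1,\dots,j_n,\ X_{j_1},\dots,X_{j_t}\big)\le\ln2.$$
Fix $t<T$ whose term is at most $(\ln2)/T$, and write $\mathcal F=\mathcal F_t$.

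Given $\mathcal F$, the pair $(j_{t+1},j_n)$ is uniform among pairs of distinct unrevealed coordinates. For two binary variables, Pinsker's inequality gives $I\ge8\,\mathrm{Cov}^2$. Revealed coordinates have zero covariance, and $Z=X\oplus\tilde Y$ with $\tilde Y$ known. By Cauchy–Schwarz,
$$\mathbb E\sum_{j,l\in N_i}|\mathrm{Cov}(Z_j,Z_l|\mathcal F)|\le n+n^2/\sqrt T.\tag{9}$$

Let $\xi=(B_i,X)$. Draw $\xi'=(B'_i,X')$ from the conditional law of $\xi$ given $\mathcal F$, conditionally independently of everything else. Put $Z'=X'\oplus\tilde Y$ and $J=\sum_jZ_jZ'_j$. Define the event
$$\mathcal G=\Big\{\big||Z|-gn\big|\le\varepsilon n,\ \ \big||Z'|-gn\big|\le\varepsilon n,\ \ J\ge(g^2-\varepsilon)n\Big\},$$
where $|\cdot|$ denotes Hamming weight on vectors.

With $\nu_j=\mathbb E[Z_j|\mathcal F]$, we have
$$\mathbb E[J|\mathcal F]=\sum_j\nu_j^2\ge\frac1n\Big(\sum_j\nu_j\Big)^2,$$
$$\mathrm{Var}(J|\mathcal F)=\sum_{j,l}\big(\mathbb E[Z_jZ_l|\mathcal F]^2-\nu_j^2\nu_l^2\big)\le2\sum_{j,l}|\mathrm{Cov}(Z_j,Z_l|\mathcal F)|.$$
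Each of $|Z|$, $|Z'|$ and $\sum_j\nu_j$ has mean $gn$ and variance at most $n/4$. The condition on $J$ holds if $\sum_j\nu_j\ge(g-\varepsilon/2)n$ and $J\ge\mathbb E[J|\mathcal F]-\varepsilon n/2$. Chebyshev's inequality and (9) therefore give
$$Q(\mathcal G^c)\le10\varepsilon^{-2}\big(n^{-1}+T^{-1/2}\big).$$

The event $|\Pi\cap N_i|\ge T$ has probability at least $1-2/T$, and on it $O$ determines $\mathcal F$. So the least error probability for estimating $B_i$ from $\mathcal F$ is at least $e_i-2/T$. The same lower bound then holds for $Q(B_i\ne B_i')$. Choose $T$ so large that, for large $n$,
$$Q(\mathcal G,\ B_i\ne B'_i)\ge e_i-\eta/2.\tag{10}$$

**Step 3: removing common errors.** Put
$$\Delta=(1-\omega)(\hat g-p)=g^2-(1-\omega)p,\qquad L=\lfloor\Delta n\rfloor.$$
On $\mathcal G$ we have $J>L$. On this event, choose uniformly $L$ of the $J$ positions where $Z_j=Z_j'=1$, and flip $\tilde Y$ there. Call the result $Y$.

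The construction is symmetric in $\xi$ and $\xi'$. When $B_i\ne B'_i$, the value $f_i(Y)$ differs from one of them. Hence (10) gives
$$Q(\mathcal G,\ f_i(Y)\ne B_i)\ge\tfrac12(e_i-\eta/2).\tag{11}$$

**Step 4: changing measure.** Condition on $\Lambda_t$, and let $\pi$ be the conditional law of $\xi$. The noise $Z$ is independent of $(\xi,\Lambda_t)$. So the posterior is
$$\pi(\xi'|y)=\frac{\pi(\xi')W_g(y|x')}{M(y)},\qquad M(y)=\sum_\xi\pi(\xi)W_g(y|x).$$

Suppose $y$ is obtained from $\tilde y$ as in Step 3, and let $\kappa=g/(1-g)<1$. Then $W_g(\tilde y|x')=\kappa^LW_g(y|x')$. Also $M(\tilde y)\ge\kappa^LM(y)$, since the two words differ in $L$ positions. Therefore
$$\pi(\xi'|\tilde y)\le\pi(\xi'|y).\tag{12}$$

Fix $x,x',y$, and consider the words $\tilde y$ that satisfy $\mathcal G$ and can produce $y$. They all have the same values of $|Z|$, $|Z'|$ and $J$. They also have the same number $A$ of positions where $x=x'=\tilde y$, and
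$$A=n-|Z|-|Z'|+J\le J+(1-2g+2\varepsilon)n.$$
There are at most $\binom{A+L}L$ such words, and each produces $y$ with probability $1/\binom JL$.

Below, $o(1)$ denotes a term, uniform in the code and the words, that vanishes as $n\to\infty$ and then $\varepsilon\to0$. We have
$$\frac{\binom{A+L}L}{\binom JL}\le\prod_{l=0}^{L-1}\Big(1+\frac{(1-2g+2\varepsilon)n+L}{(g^2-\varepsilon)n-l}\Big)=e^{n(\Gamma+o(1))},$$
where
$$\Gamma=\int_0^\Delta\ln\frac{(1-g)^2+\Delta-\tau}{g^2-\tau}\,d\tau
=(1-\omega)\int_p^{\hat g}\ln\frac{1-\alpha}\alpha\,d\alpha=(1-\omega)\big(h(\hat g)-h(p)\big).$$
For the middle equality, replace $\tau$ by $\Delta-\tau$ in the numerator's integral, and substitute $g^2-\tau=(1-\omega)\alpha$.

Each of these words also satisfies
$$\frac{W_g(\tilde y|x)}{W_p(y|x)}=\frac{W_g(\tilde y|x)}{W_p(\tilde y|x)}\Big(\frac p{1-p}\Big)^L=\exp\Big(n\Big[D(g\|p)-\Delta\ln\frac{1-p}p+o(1)\Big]\Big).$$
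Since $D(\hat g\|p)=h(p)-h(\hat g)+(\hat g-p)\ln\frac{1-p}p$, the two exponents add to
$$E_g:=D(g\|p)-(1-\omega)D(\hat g\|p).$$

Now apply (12) and use $\sum_{\xi'}\pi(\xi'|y)=1$. With $\tilde y$ ranging over the words just counted,
$$Q(\mathcal G,\ \xi,\ Y=y\mid\Lambda_t)=\pi(\xi)\sum_{\xi'}\sum_{\tilde y}\frac{W_g(\tilde y|x)\,\pi(\xi'|\tilde y)}{\binom JL}\le\pi(\xi)W_p(y|x)\,e^{n(E_g+o(1))}.$$
Sum over the pairs $(\xi,y)$ on which $f_i$ errs, and average over $\Lambda_t$. With (11), this gives
$$\langle P_{e,i}\rangle\ge\tfrac12(e_i-\eta/2)\,e^{-n(E_g+o(1))}.$$
Averaging over $i$ yields $\langle P_e\rangle\ge\frac\eta4e^{-n(E_g+o(1))}$, which proves (2).

As $R\to0$, each of $g$, $\omega$ and $\hat g$ tends to $\frac12$. The bound (2) then tends to $\frac12D(\frac12\|p)$, and Fact 3 supplies the matching lower bound. ∎
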